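\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Two-sided bounds on $U$-processes of order two\\ and on products of empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, up to constants, the expected supremum of the decoupled and symmetrized $U$-process $h\to\sum_{i,j}\eps_i\eps_j'h(X_i,Y_j)$, for an arbitrary finite class of kernels and arbitrary distributions on finite sets. It is equivalent to the cost of the best weighted union bound over events of one type: certain observations take prescribed values, and one fixed linear or bilinear statistic exceeds its conditional Chernoff bound by a given factor. The constants depend only on that factor, and no moment or entropy assumptions are made. For products of two empirical processes, linear statistics suffice. In dual form, the result is a comparison theorem for dependent samples.
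\end{abstract}

\section{Introduction}
Let $(X_i)_{i=1}^N$ and $(Y_j)_{j=1}^N$ be two independent i.i.d.\ samples, and let $\eps_i,\eps_j'$ be independent random signs. Our aim is to determine the order of
\begin{equation}\label{eq:U}
\E\sup_{h\in H}\Big|\sum_{i,j=1}^N\eps_i\eps_j'h(X_i,Y_j)\Big|
\end{equation}
for a general class $H$. Decoupling and symmetrization reduce the study of degenerate $U$-processes of order two to such sums \cite{dG}. Two choices of kernels show the scope of the problem.

\begin{description}
\item{(1)} If $h(x,y)=f(x)g(y)$, the double sum is a product of two symmetrized empirical processes. The pairs $(f,g)$ need not range over a Cartesian product.
\item{(2)} If the kernel may depend on $i$ and $j$, one obtains the chaos $\sum_{i,j}h_{ij}\xi_i\xi_j'$ in independent symmetric variables, which may be sparse or heavy-tailed.
\end{description}

Our starting point is Mendelson's work \cite{Men} on the product process $\sum_if(X_i)g(X_i)$, the diagonal relative of (1). He fixes a family of functions in advance, controls each of them on a typical sample, and takes a union bound in the conditioned Bernoulli process. The outcome is an upper bound in terms of the moments of the increments. It is natural to ask whether scalar estimates, chosen before the sample is seen, can always produce the correct order. We show that they can, for the full double sum and without moment assumptions.

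\subsection{Union bounds and the covering parameter}
For processes of order one this question is the subject of Talagrand's programme \cite{Tal10,Tal}. The Majorizing Measures Theorem answers it for gaussian processes. Bednorz and Lata{\l}a \cite{BL} characterized Bernoulli processes, the work of Bednorz and Martynek \cite{BM} led to a decomposition of an empirical process into a chaining part and a positive part, and Park and Pham \cite{PP} showed that positive processes are governed by union bounds over prescribed sets of observations.

In order two, the tails of a single statistic are well understood \cite{Lat,GLZ}. For suprema there are chaining upper bounds \cite{Tal,KMR} and Sudakov-type lower bounds \cite{Tal92}. Recent progress on gaussian chaos is due to Bednorz, Martynek and Meller \cite{BMM1,BMM2}. We know of no published two-sided bound for general classes and general distributions.

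It is convenient to work in one discrete model. Let $\Omega=\Omega_1\sqcup\Omega_2$ be finite and let $p\in(0,1]^\Omega$. Put $p^I=\prod_{x\in I}p_x$. A {\it $p$-sample} is a random set that contains the points $x$ independently, with probabilities $p_x$. A {\it kernel} is a matrix $h\in\R^{\Omega_1\times\Omega_2}$, and for $z\in\R^\Omega$ we write $h(z)=\sum_{x,y}h(x,y)z_xz_y$. If $V$ is a $p$-sample and $\eps$ is an independent uniform vector of signs, set
$$
S(H)=\E\sup_{h\in H}|h(\eps\one_V)|.
$$
For a linear form or a kernel $Q$, and a fixed set $V$, let $\Lambda_Q(V)=\log\E_\eps\exp Q(\eps\one_V)$.

\begin{Definition}
Fix $L\ge1$. Given $I\subset\Omega$, a linear form or a kernel $Q$, and $s\ge0$, the set
$$
\cE(I,Q,s)=\big\{z\in\{-1,0,1\}^\Omega:\ I\subset\supp z,\ \ |Q(z)|\ge L\big(s+\Lambda_Q(\supp z)\big)\big\}
$$
is called a witness. Its price is $\pi(\cE)=(Lp)^Ie^{-s}$. The witness is linear if $Q$ is linear.
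\end{Definition}

\begin{Definition}
Let $\cC_L(H)$ be the infimum of $\sum_l\lambda_l\pi(\cE_l)$ over all finite families of witnesses and weights $\lambda_l\ge0$ for which
\begin{equation}\label{eq:cover}
\sup_{h\in H}|h(z)|\le\sum_l\lambda_l\one_{\cE_l}(z)\quad\text{for every }z.
\end{equation}
Define $\cC_L^{\rm lin}(H)$ in the same way, using only linear witnesses.
\end{Definition}

By Chernoff's inequality,
\begin{equation}\label{eq:easy}
\Pr(\eps\one_V\in\cE)\le2p^Ie^{-Ls}\le2\pi(\cE),
\end{equation}
so \eqref{eq:cover} is a proof of an upper bound on $S(H)$. The safety factor $L$ is what gives the definition its content. When $L=1$ and $p\equiv1$, a witness can isolate a pair $\pm z$ at a price comparable to its probability. When $L$ is large, the price exceeds the probability by a factor that is exponential in $|I|+s$.

\subsection{The main results}
\begin{Theorem}\label{thm:main}
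For every $L\ge1$ there is a constant $C(L)$ such that, for every finite $\Omega$, every $p$ and every finite class of kernels $H$,
$$
\tfrac12S(H)\le\cC_L(H)\le C(L)S(H).
$$
If all the kernels in $H$ have rank at most $k$, then $\cC_L^{\rm lin}(H)\le C(L)\sqrt k\,S(H)$.
\end{Theorem}

The covers in Theorem \ref{thm:main} carry weights, whereas those of \cite{PP} do not. We do not claim that the weights can be removed. The dual statement is that scalar tail estimates imply a bound on every bilinear supremum.

\begin{Theorem}\label{thm:comp}
Let $Z$ be a random vector in $\{-1,0,1\}^\Omega$ with $\Pr(Z\in\cE)\le\pi(\cE)$ for every witness. Then, for every finite $H$,
$$
\E\sup_{h\in H}|h(Z)|\le C(L)S(H).
$$
If the assumption holds only for linear witnesses and the kernels have rank at most $k$, the same is true with $C(L)\sqrt k$ in place of $C(L)$.
\end{Theorem}

No independence is required here. The two halves of $Z$ may depend on each other, and the signs of $Z$ may be determined by its support.

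\begin{Corollary}\label{cor:iid}
In each of the following cases, with $H$ finite, the expected supremum is equivalent to $\cC_L(H)$, with constants that depend only on $L$. For kernels of rank one it is also equivalent to $\cC_L^{\rm lin}(H)$.
\begin{description}
\item{(a)} The process \eqref{eq:U}, when $X_1$ and $Y_1$ take finitely many values. Here $\Omega_1$ consists of the pairs $(i,x)$ with $p_{(i,x)}=\Pr(X_i=x)>0$, and $\Omega_2$ is defined likewise.
\item{(b)} The chaos $\sum h_{ij}\xi_i\xi_j'$ in independent symmetric variables whose nonzero absolute values lie in a finite set of powers of $2$. Here $\Omega_1$ consists of the pairs $(i,a)$, $a>0$, with $p_{(i,a)}=\Pr(|\xi_i|=a)>0$, $\Omega_2$ is defined likewise, and the kernel is $h_{ij}aa'$.
\end{description}
\end{Corollary}

By the contraction principle, rounding the variables in (b) to powers of $2$ changes the expected supremum by a factor of at most $4$.

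Let us describe the proof. Conditioning on $\supp Z$ is useless, since no randomness may be left in the signs. Instead, we embed a random half of $\supp Z$ in a genuine sample, chosen to reveal as little as possible about $Z$. This allows us to write that half of $Z$ as the conditional mean of a vector that is dominated by random signs on a sample. The fluctuation around the mean has a bounded density with respect to $p$ and can be represented on a fresh sample. Finally, the kernels are split into a chaining part, handled by the bilinear witnesses, and a part whose samples have a small trace norm.

The two deep results we use are the theorem of Bednorz and Lata{\l}a and a coupling theorem of Hua, Song and Tudose \cite{HST}. Tensorization is used as in the work of Liu \cite{Liu}, see also \cite{vH}. The extraction of patterns is the one familiar from the sunflower lemma \cite{ALWZ}. We recall the idea of applying Parseval's identity to spread measures from recent work of C.~Li on Talagrand's discrete convexity problem. The version needed here is proved in full.

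We end with notation. Set $\delta_j=2^{-j}$ for $j\in\mathbb Z$. The constants in $\lesssim$ depend only on $L$ and on constants named in the hypotheses. Random variables take finitely many values unless they are explicitly given a different law. Mutual information is denoted by $\MI$. We often use the entropy inequality
\begin{equation}\label{eq:DV}
\E F(\sigma,W)\le\MI(\sigma;W)+\E_W\log\E_\sigma e^{F(\sigma,W)},
\end{equation}
where $\sigma$ and $W$ are integrated independently on the right. A {\it replica} of $W$ given $\cG$ has the same conditional law as $W$ and is conditionally independent of everything else.

If the $v_x$ are independent and symmetric, $|v_x|\le a$ and $\Pr(v_x\ne0)\le ap_x$ for some $a\ge1$, then
\begin{equation}\label{eq:intensity}
\E\sup_{h\in H}|h(v)|\le a^4S(H).
\end{equation}
Indeed, $\E F(v_x)\le p_xF(a^2)$ for every even convex $F$ with $F(0)=0$, so the coordinates can be replaced one at a time.

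\section{Chaining and sampled Bernoulli processes}
For a matrix $A$ with singular values $s_i$, let
$$
\varphi(A)=\sum_i\min\{s_i^2,1\}=\min_B\big(\rank B+\|A-B\|_{HS}^2\big).
$$
A vector is treated as a diagonal matrix. The function $\varphi$ does not increase on passing to a submatrix, and it is subadditive when the rows or the columns are split into groups. Also,
$$
\varphi(A+B)\le2\varphi(A)+2\varphi(B),\quad\varphi(A+B)\le\varphi(A)+\rank B,\quad\sum_j\delta_j\varphi(A/\delta_j)\sim\|A\|_{S_1},
$$
where $\|\cdot\|_{S_1}$ is the trace norm. If $f$ is a vector in $\R^\Omega$ or a kernel, and $V$ is a $p$-sample, set
$$
\Phi(f)=\E_V\varphi(f|_V),\qquad\|f\|^2=\E_V\|f|_V\|_{HS}^2.
$$
For a kernel, $\|h\|_{op}$ is the operator norm of the matrix $(\sqrt{p_xp_y}\,h(x,y))$.

\subsection{Linear processes}
For a random vector $g$ in $\R^n$, let $B(g)=\sup\E|\inr{g,\eps}|$, the supremum being over all couplings of $g$ with a uniform vector of signs.

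\begin{Lemma}\label{lem:rate}
Let $R(\delta)$ be the infimum of $\MI(g;c)+\E\varphi((g-c)/\delta)$ over all random vectors $c$ coupled with $g$. Then $\sum_j\delta_jR(\delta_j)\lesssim B(g)$.
\end{Lemma}

\begin{proof}
The theorem of \cite{BL}, combined with the Majorizing Measures Theorem, states the following. For a finite set $T$ there are sets $T_k$ with $|T_k|\le2^{2^k}$, and decompositions $t=t'+t''$,  $t\in T$, such that
$$
\sum_{k\ge0}2^{k/2}d_k(t)+\|t''\|_1\lesssim\E\sup_{t\in T}\inr{t,\eps},\qquad d_k(t)={\rm dist}(t',T_k).
$$
We may assume that the $T_k$ increase.

Let $t$ consist of $M$ independent copies of $g$. Let $T$ be the set of sequences whose empirical law is within $M^{-1/3}$ of the law of $g$. Then $\Pr(t\in T)\to1$. The optimal value of a finite transport problem is continuous in the marginals, so $\E\sup_T\inr{t,\eps}\le M(B(g)+o(1))$.

For $t\in T$, let $k_j$ be the first $k$ with $d_k(t)\le2^{k/2}\delta_j$, and let $c_j$ be the point of $T_{k_j}$ nearest to $t'$. Put $c_j=0$ if $t\notin T$. As the copies are independent, $MR(\delta_j)$ is at most the entropy of $c_j$ plus $\E\varphi((t-c_j)/\delta_j)$. Hence
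$$
MR(\delta_j)\lesssim\E\one_{\{t\in T\}}\big(2^{k_j}+\varphi(t''/\delta_j)\big)+o(M).
$$
Moreover, $\sum_{|j|\le j_0}\delta_j2^{k_j}\lesssim2^{j_0}+\sum_k2^{k/2}d_k(t)$. Sum over $|j|\le j_0$, divide by $M$, and let first $M$ and then $j_0$ tend to infinity.
\end{proof}

The next lemma removes an independent sample from this estimate. It plays the role of the averaging of majorizing measures in \cite{BM}.

\begin{Lemma}\label{lem:sampling}
Let $T_\xi$ be a bounded random linear map into $\R^n$ such that $\E e^{-\varphi(T_\xi f)}\le e^{-c\Phi(f)}$ for every fixed $f$. If $f=f(\sigma)$ is independent of $\xi$, there are copies $\sigma_j$ of $\sigma$, coupled with $\sigma$, for which
$$
\sum_j\delta_j\Big[\MI(\sigma;\sigma_j)+\E\Phi\Big(\frac{f-f(\sigma_j)}{\delta_j}\Big)+\E\min\{\Phi(f/\delta_j),1\}\Big]\lesssim\E_\xi B(T_\xi f).
$$
\end{Lemma}

\begin{proof}
Fix $\xi$, apply Lemma \ref{lem:rate} to $T_\xi f$, and let $\sigma_j$ be a replica of $\sigma$ given the $j$-th approximation. With $f_j=(f-f(\sigma_j))/\delta_j$, this gives
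$$
\sum_j\delta_j\big[\MI(\sigma;\sigma_j|\xi)+\E\varphi(T_\xi f_j)\big]\lesssim\E_\xi B(T_\xi f).
$$
The couplings can be chosen measurably in $\xi$, as minimizers over a compact set. Each of $\sigma$ and $\sigma_j$ is independent of $\xi$, and therefore $\MI(\sigma;\sigma_j|\xi)=\MI(\sigma;\sigma_j)+\MI(\xi;\sigma,\sigma_j)$. By \eqref{eq:DV}, $c\,\E\Phi(f_j)\le\E\varphi(T_\xi f_j)+\MI(\xi;\sigma,\sigma_j)$. This bounds the first two terms.

The hypothesis also gives $\min\{\Phi(f),1\}\lesssim\E_\xi\min\{|T_\xi f|^2,1\}$. So the third term contributes at most $C\E|T_\xi f|$, which is $\lesssim\E_\xi B(T_\xi f)$ by Khintchine's inequality.
\end{proof}

Approximations $c_j$ of $f$ can be modified in two harmless ways, which we call {\it rounding}. First, replace $c_j$ by $\tilde c_j=c_j\one_{\{\Phi(c_j/\delta_j)>1\}}$. The quasi-triangle inequality gives
\begin{equation}\label{eq:round}
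\Pr(\tilde c_j\ne0)+\E\Phi\Big(\frac{f-\tilde c_j}{\delta_j}\Big)\lesssim\E\Phi\Big(\frac{f-c_j}{\delta_j}\Big)+\E\min\{\Phi(f/\delta_j),1\}.
\end{equation}
Second, put $c_j=0$ for $j<-n$ and $c_j=f$ for $j>n$. The contribution of these indices to all our sums tends to $0$ as $n\to\infty$.

\subsection{Bilinear processes}
\begin{Lemma}\label{lem:smallball}
If $V'$ is a $p/2$-sample and $f$ is a vector or a kernel, then
\begin{equation}\label{eq:sb}
\E\exp(-\varphi(f|_{V'})/7)\le e^{-c\Phi(f)}.
\end{equation}
Moreover, let $V$ be a $p$-sample and let the $u_y$ be independent and uniform in $[-1,1]$. Then the map $T_\xi h=(\sum_{y\in V}h(x,y)u_y)_{x\in V\cap\Omega_1}$ satisfies the hypothesis of Lemma \ref{lem:sampling}.
\end{Lemma}

\begin{proof}
For vectors, \eqref{eq:sb} is immediate from independence. For a matrix $A$ with rows $a_x$, let $G=(1+A^TA)^{-1}$ and $F={\rm tr}(A^TAG)$, so that $\varphi(A)/2\le F\le\varphi(A)$. By the Sherman--Morrison formula, deleting the row $x$ lowers $F$ by an amount between $0$ and $\inr{a_x,Ga_x}\le1$. These upper bounds add up to $F$. Thus $F$ is a self-bounding function of the set of rows, and $\E e^{\lambda F}\le\exp((e^\lambda-1)\E F)$ for every real $\lambda$ \cite[Theorem 6.12]{BLM}. The average of $F$ over the rows is a self-bounding function of the columns. Apply the inequality twice, and note that $\E\varphi(f|_{V'})\ge\Phi(f)/4$ by subadditivity.

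For the second claim we use
$$
e^{-\min\{t^2,1\}}\le\tfrac12(1+e^{-t^2/2}),\qquad|t^{-1}\sin t|\le\tfrac12(1+e^{-t^2/6}).
$$
By the first inequality, $\E e^{-\varphi(T_\xi h)}\le\E\exp(i\inr{g,T_\xi h})$, where $g$ is standard gaussian on a random half of the rows. Integrate $u$ and apply the second inequality. With $A=h|_{V'}$, the result is at most
$$
\E e^{-|A^Tg|^2/6}=\E\det(1+A^TA/3)^{-1/2}\le\E e^{-\varphi(A)/7}.\qedhere
$$
\end{proof}

Next, a kernel whose samples are close to low rank can be truncated before it is sampled.

\begin{Lemma}\label{lem:inverse}
For every kernel $D$ there is a kernel $\Delta$ with $\|\Delta\|_{op}\le1$ and
$$
\|\Delta\|^2+\E\rank\big((D-\Delta)|_V\big)\lesssim\Phi(D),
$$
where $V$ is a $p$-sample.
\end{Lemma}

\begin{proof}
Let $X$ and $Y$ be independent Poisson multisets in $\Omega_1$ and $\Omega_2$, of intensities $p$ and $\lambda p$, where $1\le\lambda\le2$. Let $A=D(X,Y)$. The function $\varphi(A)$ is concave in the multiplicities of the rows, and also in those of the columns. A nonzero multiplicity has conditional mean at most $3$. Hence $\E\varphi(A)\lesssim\Phi(D)$.

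Put $\psi_y=D(X,y)\in\R^X$, $c(y)=\inr{\psi_y,(1+AA^T)^{-1}\psi_y}$, and
$$
r(x)=\min_{a\in\R^X}\Big(|a|^2+\sum_{y\in Y}(D(x,y)-\inr{a,\psi_y})^2\Big)=D(x,Y)(1+A^TA)^{-1}D(x,Y)^T.
$$
Let $a_x$ be the minimizer and set $e(x,y)=D(x,y)-\inr{a_x,\psi_y}$. By Mecke's formula,
$$
\E\sum_xp_x\frac{r(x)}{1+r(x)}=\lambda\,\E\sum_yp_y\frac{c(y)}{1+c(y)}=\E\,{\rm tr}\big(A^TA(1+A^TA)^{-1}\big)\lesssim\Phi(D).
$$
Adding $y$ to $Y$ raises $r(x)$ by $e(x,y)^2/(1+c(y))$. Call $x$ good if $r(x)\le1/2$, and $y$ good if $c(y)\le1$. Then
$$
\frac d{d\lambda}\E\sum_xp_x\min\{r(x),1\}\ge\frac12\,\E\sum_{x,y\ {\rm good}}p_xp_y\min\{e(x,y)^2,1\}.
$$
Integrating over $\lambda$, we find a realization in which $\varphi(A)$, $\sum p_x\min\{r(x),1\}$, $\sum p_y\min\{c(y),1\}$ and the last double sum are all $\lesssim\Phi(D)$.

Let $\Pi$ be the spectral projection of $AA^T$ onto the eigenvalues above $1$. Its rank is at most $\varphi(A)$. On good pairs let
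$$
D'(x,y)=\inr{a_x,(1-\Pi)\psi_y}+e(x,y)\one_{\{|e(x,y)|\le1\}},
$$
and let $D'=0$ elsewhere. The difference $D-D'$ consists of the bad rows, the bad columns, the large entries of $e$, and a matrix of rank at most $\rank\Pi$. So its expected rank on $V$ is $\lesssim\Phi(D)$.

Now weight the entries of $D'$ by $\sqrt{p_xp_y}$. Since $|a_x|^2\le r(x)$ and $|(1-\Pi)\psi_y|^2\le2c(y)$, the first summand has trace norm $\lesssim\Phi(D)$. The second has squared Hilbert--Schmidt norm $\lesssim\Phi(D)$. Thus $\varphi$ of the weighted matrix is $\lesssim\Phi(D)$, and we obtain $\Delta$ by discarding its singular values above $1$.
\end{proof}

\begin{Corollary}\label{cor:decomp}
Let $h=h(\sigma)$ take values in $H\cup-H$. There are random kernels $\Delta_j$ coupled with $\sigma$, only finitely many of them nonzero, such that $\|\Delta_j\|_{op}\le1$ and
$$
\sum_j\delta_js_j+\E\Big\|\Big(h-\sum_j\delta_j\Delta_j\Big)\Big|_V\Big\|_{S_1}\lesssim S(H).
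$$
Here $s_j=\MI(\sigma;\Delta_j)+\E\|\Delta_j\|^2+\Pr(\Delta_j\ne0)$, and $V$ is an independent $p$-sample.
\end{Corollary}

\begin{proof}
For the map of Lemma \ref{lem:smallball}, $\E_\xi B(T_\xi h)\le S(H)$. Take the approximations $c_j$ from Lemma \ref{lem:sampling}, conditionally independent given $\sigma$, and round them. Apply Lemma \ref{lem:inverse} to $D_j=(c_{j+1}-c_j)/\delta_j$ to get $\Delta_j$. The bound on $\sum\delta_js_j$ follows. For each $j$,
$$
h-\sum_i\delta_i\Delta_i=\sum_{i<j}\delta_i(D_i-\Delta_i)+(h-c_j)-\sum_{i\ge j}\delta_i\Delta_i.
$$
Use the rank for the first term, and the Hilbert--Schmidt norm and Cauchy--Schwarz for the last. This gives
$$
\Phi\Big(\frac{h-\sum_i\delta_i\Delta_i}{\delta_j}\Big)\lesssim\sum_{i<j}\Phi(D_i)+\Phi\Big(\frac{h-c_j}{\delta_j}\Big)+\sum_{i\ge j}2^{3(j-i)/2}\Phi(D_i).
$$
Multiply by $\delta_j$, sum, and take expectations.
\end{proof}

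Let $V$ be $\cG$-measurable. A vector $m$ supported on $V$ is {\it $a$-dominated given $\cG$} if $\E[F(m)|\cG]\le\E_\eps F(a\eps\one_V)$ for every even convex $F$. This implies $\|m\|_\infty\le a$.

\begin{Theorem}\label{thm:bilinear}
Let $V$ be a sample with inclusion probabilities at most $1/2$, coupled with $\sigma$. Enlarge it by independent randomness to a sample $V^+$ with twice these probabilities. For a kernel $A=A(\sigma)$, let $\cB(A)$ be the supremum of $\E|A(\eps\one_{V^+})|$ over all couplings in which $\eps$ is uniform and independent of $V^+$. If $m=m(\sigma,V)$ is $a$-dominated given $V$, then
$$
|\E A(m)|\lesssim a^2\big(\cB(A)+\E\|A|_{V^+\setminus V}\|_{S_1}\big).
$$
\end{Theorem}

\begin{proof}
We use \cite[Proposition 3.3]{HST}. Let $x$ be a centred random vector with finitely many values, and let $u$ be centred, integrable and absolutely continuous. If $x$ is dominated by $u/2$ in the convex order, then there is a coupling with $\E[u|x]=x$ in which every conditional law of $u$ has a log-concave density with respect to the law of $u$.

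Given $V$, let $u$ be a standard gaussian vector conditioned to lie in $[-1,1]^V$. Let $x=\pm cm/a$, with an independent sign and a small absolute constant $c$. By the Brascamp--Lieb inequality \cite{BrL}, the conditional covariance of $u$ is at most the identity. Hence
$$
\big|\E A(u)-(c/a)^2\E A(m)\big|\le\E\|A|_V\|_{S_1}.
$$
Also $|\E A(u)|\le\cB(A)$, because $u$ is a conditional mean of uniform signs.

It remains to bound $\E\|A|_V\|_{S_1}$, which is done by a matrix version of the Gin\'e--Zinn ghost sample argument \cite{GZ}. Given $V^+$, the set $V$ is a uniform subset of $V^+$. Apply Lemmas \ref{lem:sampling} and \ref{lem:smallball} conditionally, on the ground set $V^+$ with $p\equiv1$. We get copies $(A_j,V_j)$ of $(A,V)$ such that the numbers
$$
R_j=\MI(A,V;A_j,V_j|V^+)+\E\varphi\big((A-A_j)|_{V^+}/\delta_j\big)
$$
satisfy $\sum\delta_jR_j\lesssim\cB(A)$. If the copies were independent, $V\setminus V_j$ would be a uniform subset of $V$. So \eqref{eq:sb} and \eqref{eq:DV} yield
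$$
\E\varphi(A|_V/\delta_j)\lesssim R_j+\E\varphi(A|_{V\setminus V_j}/\delta_j)\lesssim R_j+\E\varphi(A_j|_{V^+\setminus V_j}/\delta_j).
$$
Multiply by $\delta_j$ and sum.
\end{proof}

\section{Structural results for spread sets}
A random set $P$ is {\it $q$-spread} if $\Pr(I\subset P)\le q^I$ for every $I$. Let $P=P(\sigma)$. A {\it message} about $\sigma$ is a random variable $W$, coupled with $\sigma$, together with a {\it pattern} $K=K(W)$ that is almost surely contained in $P$. Its {\it cost} is
$$
\iota_q(W)=\MI(\sigma;W)-\E\ell_q(K),\qquad\ell_q(K)=\log(1/q^K).
$$
A message {\it refines} another if it determines it and its pattern contains the other's pattern. By \eqref{eq:DV},
\begin{equation}\label{eq:DVp}
\E\one_{\{K(w)\subset P\}}e^{F(\sigma,w)}\le q^{K(w)}\ \text{ for all }w\quad\Longrightarrow\quad\E F(\sigma,W)\le\iota_q(W).
\end{equation}

\begin{Lemma}\label{lem:msg}
Let $P$ be $q/t$-spread, where $t\ge1$.
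\begin{description}
\item{(a)} $\iota_q(W)\ge\E|K|\log t$.
\item{(b)} If $W,W'$ are conditionally independent given $\sigma$, then $(W,W')$, with pattern $K\cup K'$, costs at most $\iota_q(W)+\iota_q(W')+\E|K'|$.
\item{(c)} Every $W$ has a refinement $W^+$, a function of $(\sigma,W)$, such that $\iota_q(W^+)\le\iota_q(W)$ and $P\setminus K^+$ is $eq$-spread given $W^+$. The inequality is strict if $P\setminus K$ is not $eq$-spread given $W$.
\end{description}
\end{Lemma}

\begin{proof}
Part (a) follows from \eqref{eq:DVp}. For a fixed set $I$,
\begin{equation}\label{eq:overlap}
\E e^{\ell_q(I\cap P)}\le\sum_{A\subset I}\Pr(A\subset P)/q^A\le2^{|I|}.
\end{equation}
Hence $\MI(W;W')\ge\E\ell_q(K\cap K')-\E|K'|$. Since $\MI(\sigma;W,W')=\MI(\sigma;W)+\MI(\sigma;W')-\MI(W;W')$, (b) follows.

For (c), suppose that $\alpha=\Pr(A\subset P|W=w)>(eq)^A$ for some $A$ disjoint from $K(w)$. Split $w$ according to whether $A\subset P$, and add $A$ to the pattern when it is. The information grows by at most $\Pr(w)\alpha\log(e/\alpha)<\Pr(w)\alpha\ell_q(A)$. Each such step splits a value or enlarges a pattern, so the procedure terminates.
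\end{proof}

\begin{Lemma}\label{lem:chain}
Let $P$ be $q/4$-spread. Let $b=b(\sigma)\in\R^\Omega$ satisfy $|b_x|\le ap_x$ and
\begin{equation}\label{eq:bern}
\E\one_{\{I\subset P\}}e^{|\inr{\theta,b}|/a}\le2q^Ie^{a\|\theta\|^2}\quad\text{for all $I$ and all $\theta$ with }\|\theta\|_\infty\le1.
\end{equation}
For every vector $f=f(\sigma)$, all messages $W_j$ and all vectors $c_j=c_j(W_j)$,
$$
|\E\inr{f,b}|\lesssim\sum_j\delta_j\Big[\iota_q(W_j)+\E\Phi\Big(\frac{f-c_j}{\delta_j}\Big)+\E\min\{\Phi(f/\delta_j),1\}\Big].
$$
\end{Lemma}

\begin{proof}
Take the messages conditionally independent and round the $c_j$. Let $\theta_j$ be $(c_{j+1}-c_j)/\delta_j$ with the coordinates of absolute value above $1$ set to zero. By \eqref{eq:DVp} and Lemma \ref{lem:msg},
$$
\E|\inr{\theta_j,b}|\lesssim\iota_q(W_j)+\iota_q(W_{j+1})+\E\|\theta_j\|^2+\Pr(\theta_j\ne0).
$$
Together with \eqref{eq:round}, this handles $\sum\delta_j\theta_j$.

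Fix a coordinate $x$, and let $j$ be the first index with $|f_x-(c_j)_x|>\delta_j/2$. No increment with index below $j-1$ was discarded at $x$, so $|(f-\sum_i\delta_i\theta_i)_x|\le5\delta_j$. If there is no such $j$, this coordinate vanishes. Therefore $\sum_xp_x|(f-\sum_i\delta_i\theta_i)_x|\lesssim\sum_j\delta_j\Phi((f-c_j)/\delta_j)$, and it remains to use $|b_x|\le ap_x$.
\end{proof}

We come to the main construction. It embeds half of a spread set in an exact sample which reveals little about given messages, apart from the points of their patterns.

\begin{Theorem}\label{thm:coupling}
Let $P=P(Z)$ be an $eq$-spread subset of a finite set $\Omega_0$. Let $J$ be an independent uniform subset of a finite set containing $\Omega_0$, and put $\tau=(Z,J)$. Let $W_1,\dots,W_n$ be messages about $\tau$, each refining the previous one. Assume that $W_n$ determines $\tau$ and that $P\setminus K_l$ is $eq$-spread given $W_l$. Let $r\ge2$ and suppose that $q'=2erq\le1/2$.

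For all weights $\lambda_l>0$ there is a coupling with a $q'$-sample $\omega$ of $\Omega_0$ such that:
\begin{description}
\item{(a)} $P\cap J\subset\omega$;
\item{(b)} $\omega\setminus P$ is $q'$-spread given $(W_n,\omega\cap P)$;
\item{(c)} the numbers $x_l=\MI(\omega;W_l)-\E\ell_{q'}(K_l\cap\omega)$ satisfy
$$
\sum_l\lambda_lx_l\le\sum_l\lambda_l\big(\E|K_l|\log(16r)+\MI(J;W_l|Z)/r\big).
$$
\end{description}
\end{Theorem}

\begin{proof}
Let $W_0$ be constant, with an empty pattern, and let $\mu$ be the law of a $q'$-sample.

\smallskip\noindent{\it Step 1: an $L_2$ estimate.}
Let $g$ be a function on the subsets of $\Omega_0$. Write $\partial_Ag$ for its discrete derivative in the coordinates of $A$, and $g_A=\int\partial_Ag\,d\mu$. Parseval's identity reads $\int g^2d\mu=\sum_A(q'(1-q'))^Ag_A^2$. Let $\zeta_x=1$ for $x\in J$ and $\zeta_x=-1$ otherwise, and put
$$
Tg=\sum_{A\subset P}\zeta^A(1-q')^Ag_A.
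$$
This is the multi-affine extension of $g$ evaluated at a point whose coordinates on $P\cap J$ equal $1$. Consequently, if $g=1$ on all supersets of $P\cap J$, then $Tg=1$.

Fix $b_l\ge0$ with $b_0=0$. Let $\mathcal T$ be the event that $\Pr(w_l|Z,J)\le e^{b_l}\Pr(w_l|Z)$ at the realized values $w_l$ of all the $W_l$. Let $w$ be a value of $W_l$, with pattern $K$, and let $g$ be $\{0,1\}$-valued. Apply H\"older's inequality in $J$, then Bonami's inequality $\|\sum a_A\zeta^A\|_{2r}^2\le\sum(2r)^{|A|}a_A^2$, and then conditional spread. This gives
\begin{align*}
\E\one_{\mathcal T}\one_{\{W_l=w\}}(Tg)^2&\le e^{b_l/r}\Pr(w)\sum_A(2r)^{|A|}(eq)^{A\setminus K}(1-q')^Ag_A^2\\
&\le e^{b_l/r}\Pr(w)(2r)^{|K|}\sum_{A\subset K}\int(\partial_Ag)^2d\mu,
\end{align*}
where the second line is Parseval's identity for $\partial_Ag$. By Cauchy--Schwarz, and since $q'\le1/2$, the last integral is at most $4^{|A|}\int g\,e^{\ell_{q'}(A\cap\omega)}d\mu$. Thus
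\begin{equation}\label{eq:cap}
\E\one_{\mathcal T}\one_{\{W_l=w\}}(Tg)^2\le\int g\,c_w\,d\mu,\qquad c_w(\omega)=e^{b_l/r}\Pr(w)(16r)^{|K|}e^{\ell_{q'}(K\cap\omega)}.
\end{equation}

\smallskip\noindent{\it Step 2: a flow.}
Join a source to each value $w_n$ in $\mathcal T$ by an edge of capacity $\Pr(w_n)$. Join $w_n$ to every node $(w_n,\omega)$ with $\omega\supset P\cap J$. Join $(w_l,\omega)$ to $(w_{l-1},\omega)$, and $(w_0,\omega)$ to a sink. These edges have infinite capacity, and the node $(w_l,\omega)$ has capacity $(n+1)\mu(\omega)c_{w_l}(\omega)$.

Consider a finite cut, and let $\mathcal A$ be the set of values whose source edge is not cut. Let $g_w(\omega)$ indicate that $(w,\omega)$ is cut and no later node on its path is. On $\mathcal A$ we have $\sum_lg_{w_l}(\omega)=1$ for every $\omega\supset P\cap J$, so $\sum_lTg_{w_l}=1$. By Cauchy--Schwarz and \eqref{eq:cap}, $\Pr(\mathcal A)$ is at most the capacity of the cut nodes. By the max-flow min-cut theorem, some flow saturates all the source edges.

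\smallskip\noindent{\it Step 3: tensorization.}
Apply Step 2 to $M$ independent copies of the system, on disjoint ground sets, with $b_l=M\,\MI(J;W_l|Z)+M^{2/3}$ for $l\ge1$. Then $\Pr(\mathcal T)\to1$. Normalize the flow to a probability measure. By the node capacities, the relative entropy of its $(W_l,\omega)$-marginal, with respect to the product of the prescribed laws, is at most
$$
O(1)+b_l/r+\E|K_l|\log(16r)+\E\ell_{q'}(K_l\cap\omega).
$$
Relative entropy with respect to a product is superadditive and convex. So the average of the $M$ single-copy marginals satisfies this bound divided by $M$. Pass to a limit point as $M\to\infty$. The case $l=0$ shows that $\omega$ has law exactly $\mu$. We have found a coupling that satisfies (a) and (c).

\smallskip\noindent{\it Step 4: monotonicity.}
For $t>0$ let $u(w_n,\omega)=\sum_l\lambda_l\ell_{q'}(K_l\cap\omega)-t\one_{\{P\cap J\not\subset\omega\}}$. This function is nondecreasing in $\omega$ and depends on $\omega$ only through $\omega\cap P$. Minimize $\sum\lambda_l\MI(\omega;W_l)-\E u$ over all couplings. The minimizer is strictly positive, because $x\log x$ has slope $-\infty$ at $0$.

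Write $\rho_l=\Pr(w_l|\omega)/\Pr(w_l)$ and $t_l=\sum_{i\ge l}\lambda_i$. The Lagrange conditions are
$$
\sum_{l=1}^nt_l\log(\rho_l/\rho_{l-1})=\alpha(w_n)+\beta(\omega)+u(w_n,\omega).
$$
Put $F_l=\sum_{i\le l}t_i\log(\rho_i/\rho_{i-1})-\beta(\omega)$. Then $F_n=\alpha+u$, and for fixed $\omega$ we have $F_{l-1}=t_l\log\E[e^{F_l/t_l}|W_{l-1}]$. This is the nested logit recursion, and it shows that every $F_l$ is nondecreasing in $\omega$. Since
$$
\log\rho_n=\frac{F_n}{t_n}-\sum_{l=1}^{n-1}\Big(\frac1{t_{l+1}}-\frac1{t_l}\Big)F_l-\frac{F_0}{t_1},
$$
the density $\rho_n$ is nonincreasing in $\omega\setminus P$. Harris's inequality gives (b). Let $t\to\infty$ and compare with the coupling of Step 3. Any limit point satisfies (a), (b) and (c).
\end{proof}

The next lemma turns a description that uses all of $\omega$ into one that uses only a pattern. In the setting of Theorem \ref{thm:coupling}, put
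$$
\sigma^+=(W_n,\omega\cap P),\qquad q''=4q',\qquad y_l=x_l+4\E|K_l|.
$$
By \eqref{eq:DV} and \eqref{eq:overlap}, $x_l\ge-\E|K_l|\log2$, so $y_l\ge0$.

\begin{Lemma}\label{lem:replica}
Let $0\le i<l\le n$, and let $\eta$ be conditionally independent of $W_n$ given $(\tau,\omega)$. Let $W'$ be a replica of $W_l$ given $(\omega,\eta,W_i)$. Put $K'=K_l(W')$ and $I=K_i\cup(K'\cap P\cap\omega)$. Then
$$
\MI(\sigma^+;W',I|W_i)-\E\ell_{q''}(I\setminus K_i)\le y_l+\MI(\tau;\eta|\omega).
$$
\end{Lemma}

\begin{proof}
By the chain rule,
$$
\MI(\sigma^+;W'|W_i)=\MI(\omega;W'|W_i)+\MI(\sigma^+;W'|\omega,W_i)-\MI(\omega;W'|\sigma^+).
$$
The first term equals $x_l-x_i+\E\ell_{q'}((K'\setminus K_i)\cap\omega)$. The second is at most $\MI(\tau;\eta|\omega)$. By Theorem \ref{thm:coupling}(b), \eqref{eq:overlap} and \eqref{eq:DV}, the third is at least $\E\ell_{q'}((K'\cap\omega)\setminus P)-\E|K_l|\log2$. Revealing $I\subset K'$ adds at most $\E|K_l|\log2$, and changing $q'$ to $q''$ adds at most $\E|K_l|\log4$. Finally, $-x_i\le\E|K_l|\log2$ and $5\log2<4$.
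\end{proof}

Our last preliminary estimate concerns the normalization in the bilinear witnesses.

\begin{Lemma}\label{lem:Lambda}
If $V$ is $ap$-spread and $\Delta$ is a fixed kernel with $\|\Delta\|_{op}\le a$, then $\E\Lambda_{c\Delta}(V)\le C(a)\|\Delta\|^2$ for $0<c\le c(a)$.
\end{Lemma}

\begin{proof}
The function $\Lambda_Q(V)$ is convex in $Q$ and nondecreasing in $V$. If $J$ is a uniform subset, then $\Lambda_Q(V)\le\E_J\Lambda_{4Q}(V\cap J)$. Apply Theorem \ref{thm:coupling}(a) to the points at which $p_x$ is below a small constant, with the single message $\tau$ and the full pattern. Add all the other points to $\omega$. This reduces the claim to the case in which $V=X\cup Y$, with $X\subset\Omega_1$ and $Y\subset\Omega_2$, is a sample with probabilities $\lesssim p$.

Let $A=\Delta|_V$. Maurey's inequality \cite{Mau} implies that, for convex $F$ on the cube,
$$
\log\E_\eps\exp\inf_{v\in[-1,1]^Y}\big(F(v)+|\eps-v|^2/16\big)\le\E F(\eps).
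$$
Take $F(v)=|Av|^2$ and write $\eps=v+2w$. After integrating the signs on $X$, convexity of $g=\log\cosh$ gives
\begin{equation}\label{eq:maurey}
\Lambda_{c\Delta}(V)\le\|A\|_{HS}^2+\sup_{w\in[-1,1]^Y}\Big(\sum_{x\in X}g\big(4c(\Delta w)_x\big)-|w|^2/4\Big).
\end{equation}

Let $g$ now be any $1$-Lipschitz function with $g(0)=0$, and put $G(\theta)=\sum_{x\in X}g(\inr{\theta,a_x})$, where the $a_x$ lie in a Hilbert space. Symmetrization and contraction, both valid in the presence of a deterministic offset, show that
\begin{equation}\label{eq:offset}
\E\sup_\theta\big(G(\theta)-\E G(\theta)-\beta|\theta|^2\big)\lesssim\beta^{-1}\E\sum_{x\in X}|a_x|^2.
\end{equation}
Apply this given $Y$, with $\beta=1/8$. Up to $C\|\Delta\|^2$, the expectation of \eqref{eq:maurey} is at most $\E\sup_w(b\|\Delta w\|^2-|w|^2/8)$, where $b\lesssim c^2$. This supremum equals
$$
\sup_{\theta\in L_2(p)}\Big(\sum_{y\in Y}g_1\big(2b\inr{\theta,\Delta(\cdot,y)}_{L_2(p)}\big)-b\|\theta\|^2\Big),\qquad g_1(t)=\sup_{|w|\le1}(tw-w^2/8).
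$$
The function $g_1$ is $1$-Lipschitz and $g_1(t)\le2t^2$. For small $c$, the bound on $\|\Delta\|_{op}$ makes the mean of the sum at most $b\|\theta\|^2/2$. A second application of \eqref{eq:offset} completes the proof.
\end{proof}

\section{Proofs of the main results}
Let $Z$ be as in Theorem \ref{thm:comp}. Taking $Q=0$ and $s=0$ shows that $\supp Z$ is $Lp$-spread. Integrating over $s$, for every $Q$ covered by the assumption,
\begin{equation}\label{eq:adm}
\E\one_{\{I\subset\supp Z\}}\exp\Big(\frac{|Q(Z)|}{2L}-\frac{\Lambda_Q(\supp Z)}2\Big)\le2(Lp)^I.
\end{equation}

Let $r=100$, and choose an absolute constant $t$ with $(4+\log16r)/\log t\le1/100$. Put
$$
q=tLp,\qquad q'=2erq,\qquad q''=4q',\qquad\Omega_0=\{x:q''_x\le1\},\qquad P=\Omega_0\cap\supp Z.
$$
Outside $\Omega_0$ we have $p_x\gtrsim1$. Let $J$ be an independent uniform subset of $\Omega$, and set $\tau=(Z,J)$ and $Z_J=Z\one_J$.

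For $\|\theta\|_\infty\le1$, expanding the product and using spread gives
$$
\E\one_{\{I\subset\supp Z\}}\prod_{x\in\supp Z}\cosh\theta_x\le(2Lp)^Ie^{L\|\theta\|^2}.
$$
Combining this with \eqref{eq:adm} by Cauchy--Schwarz, for each fixed $J$, we obtain
\begin{equation}\label{eq:Zbern}
\E\one_{\{I\subset P\}}e^{|\inr{\theta,Z_J}|/4L}\le2q^Ie^{L\|\theta\|^2}.
\end{equation}

\subsection{The linear representation}
Only linear witnesses are used in this subsection.

Let $\sigma$ determine $\tau$ and a $q'$-sample $\omega\supset P\cap J$ of $\Omega_0$. Enlarge $\omega$ by independent randomness to a $2q'$-sample $U$. Let $\hat U$ be an independent $p/2$-sample of $\Omega$. A subscript $i\in\{1,2\}$ denotes restriction to $\Omega_i$.

\begin{Theorem}\label{thm:rep}
There are such a $\sigma$, and vectors $m$ and $\hat m$ supported on $U$ and $\hat U$, with the following properties.
\begin{description}
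\item{(a)} $m=Z_J$ on $\omega$.
\item{(b)} $m_i$ is a function of $(\sigma,U_i)$, and $\hat m_i$ is a function of $(\sigma,\hat U_i)$.
\item{(c)} Given $(U,\hat U)$, each $m_i$ is $1$-dominated and each $\hat m_i$ is $C_0$-dominated, where $C_0=C_0(L)$.
\item{(d)} The vector $d=\E[m+\hat m|\sigma]-Z_J$ satisfies $\E[d|\tau]=0$.
\end{description}
\end{Theorem}

\begin{proof}
The functions $\E[d|\tau]$ that arise from constructions satisfying (a)--(c) form a convex set, since one can mix two constructions by a coin included in $\sigma$. By separation in finite dimensions, it suffices to find, for every nonzero $f=f(\tau)\in\R^\Omega$, a construction with $\E\inr{f,d}>0$. Fix $f$ and a large $n$. Below, $o(1)$ refers to $n\to\infty$.

\smallskip\noindent{\it Step 1: the messages.}
Let $\psi$ map $\R$ into a Hilbert space, with $|\psi(a)-\psi(a')|^2=1-e^{-(a-a')^2}$. Set
$$
\psi_j=\big(\sqrt{p_x}\,\psi(f_x/\delta_j)\big)_{x\in\Omega},\qquad\Psi_l=\big(\sqrt{\delta_j}\,\psi_j\big)_{-n\le j\le l},
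$$
and write $\|\cdot\|_2$ for the $L_2$ norm of a random vector. Start from a constant message $W_{-n-1}$ with an empty pattern. For $|l|\le n$, let $W_l$ be a refinement of $W_{l-1}$ that minimizes
$$
\delta_l\,\iota_q(W)+\|\Psi_l-\E[\Psi_l|W]\|_2^2.
$$
A minimizer exists by Carath\'eodory's theorem, as the objective is an average of a continuous function of the pattern and the conditional law of $\tau$. Let $W_{n+1}=(W_n,\tau)$, with pattern $P$.

By Lemma \ref{lem:msg}(c), $P\setminus K_l$ is $eq$-spread given $W_l$. Minimality also shows that every refinement $W$ of $W_l$, with pattern $I$, satisfies
\begin{equation}\label{eq:opt}
\|\E[\Psi_l|W]-\E[\Psi_l|W_l]\|_2^2\le\delta_l\big(\MI(\tau;W|W_l)-\E\ell_q(I\setminus K_l)\big).
\end{equation}
Define
$$
M_l=\E[\Psi_l|W_{l+1}]-\E[\Psi_l|W_l],\qquad v_l=\delta_l\|\psi_l-\E[\psi_l|W_l]\|_2^2,\qquad v=\sum_{|l|\le n}v_l.
$$
By orthogonality of martingale increments, $v=\sum_l\|M_l\|_2^2$.

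Halving the scale multiplies the conditional variance of $\psi_l$ by at most $4$. Comparing $W_l$ with $W_{l-1}$ in the minimization therefore gives
$$
\delta_l\big(\iota_q(W_l)-\iota_q(W_{l-1})\big)\le\|M_{l-1}\|_2^2+2v_{l-1},\qquad-n<l\le n.
$$
Both $\delta_{-n}\iota_q(W_{-n})$ and $\delta_{n+1}\iota_q(W_{n+1})$ are $o(1)$. Hence $\sum_l\delta_l\iota_q(W_l)\le6v+o(1)$.

\smallskip\noindent{\it Step 2: the sample.}
Apply Theorem \ref{thm:coupling} with $\lambda_l=\delta_l$. By Lemma \ref{lem:msg}(a), $\E|K_l|\le\iota_q(W_l)/\log t$. The same lemma, applied to messages about $Z$, gives $\MI(Z;W_l)\ge\E\ell_q(K_l)$, and thus $\MI(J;W_l|Z)\le\iota_q(W_l)$. By the choice of $r$ and $t$,
\begin{equation}\label{eq:slack}
\sum_l\delta_ly_l\le\frac6{50}v+o(1).
\end{equation}

Let $D$ be the expectation of $B(f\one_{\hat U})$, where $B$ is computed conditionally on $(\omega,\hat U)$. By Khintchine's inequality, $D\gtrsim\E|f\one_{\hat U}|$, a positive number that does not depend on $n$. Apply Lemma \ref{lem:sampling} given $\omega$. It provides vectors $e_j$ for which
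$$
R_j=\MI(\tau;e_j|\omega)+\E\Phi((f-e_j)/\delta_j)\quad\text{satisfy}\quad\sum_j\delta_jR_j\lesssim D.
$$
Given $(\tau,\omega)$, draw the $e_j$ independently of each other and of the messages.

We claim that $v\lesssim D+o(1)$. Let $\cG_l=(\omega,e_{-n},\dots,e_l,W_l)$, and let $W'$ be a replica of $W_{l+1}$ given $\cG_l$. Let $M_l'$ be obtained from $W'$ as $M_l$ is from $W_{l+1}$. By \eqref{eq:opt}, Lemma \ref{lem:replica} and the inequality $\ell_q\ge\ell_{q''}$,
$$
\E\inr{\Psi_l-\E[\Psi_l|W_l],M_l'}\le\|M_l\|_2\Big(\delta_ly_{l+1}+\delta_l\sum_{j\le l}R_j\Big)^{1/2}.
$$
The left side equals $\E\inr{\E[\Psi_l|\cG_l]-\E[\Psi_l|W_l],M_l}$. As $M_l$ is $\cG_{l+1}$-measurable, this is $\|M_l\|_2^2-\E\inr{N_l,M_l}$, where $N_l=\E[\Psi_l|\cG_{l+1}]-\E[\Psi_l|\cG_l]$. Therefore
$$
\|M_l\|_2^2\le2\delta_ly_{l+1}+2\delta_l\sum_{j\le l}R_j+2\|N_l\|_2^2.
$$
Since $e_j$ is $\cG_j$-measurable, orthogonality gives
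$$
\sum_l\|N_l\|_2^2\le\sum_{|j|\le n}\delta_j\|\psi_j-\E[\psi_j|\cG_j]\|_2^2\le\sum_j\delta_jR_j.
$$
Summing over $l$ and using \eqref{eq:slack}, we get $v\le\frac{24}{50}v+6\sum\delta_jR_j+o(1)$, which proves the claim.

\smallskip\noindent{\it Step 3: the vector $m$.}
Given $(U_1,\omega_2)$, the set $\omega_1$ is a uniform subset of $U_1$. Extend the signs of $Z$ on $P\cap J\cap\Omega_1$ to a sign vector $\chi$ on $\omega_1$, using independent signs. Pajor's lemma \cite{Paj} states that a set $\mathcal A\subset\{-1,1\}^{U_1}$ shatters at least $|\mathcal A|$ subsets of $U_1$. So $\chi$ extends to an element of $\mathcal A$ with conditional probability at least $|\mathcal A|2^{-|U_1|}$. By Hall's theorem, $\chi$ has a random extension to $U_1$ that is uniform given $(U_1,\omega_2)$.

Let $m_1$ be the conditional mean of this extension given $\sigma=(W_{n+1},\omega)$ and $U_1$. Define $m_2$ symmetrically. Then $m$ satisfies (a), (b) and (c), since $U_2$ and $\hat U$ are generated from $\omega_2$ by fresh randomness, and similarly on the other side.

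Put $b=\E[m|\sigma]-Z_J$. It vanishes on $\omega$, is bounded by $2q'_x$ elsewhere in $\Omega_0$, and by $1$ outside $\Omega_0$. Thus $|b_x|\lesssim p_x$. For $\|\theta\|_\infty\le1$, domination gives
$$
\E\one_{\{I\subset U\}}e^{|\inr{\theta,m}|/2}\le2\,\E\one_{\{I\subset U\}}\prod_{x\in U}\cosh\theta_x\le2(q'')^Ie^{C\|\theta\|^2}.
$$
By \eqref{eq:Zbern} and the inequalities of Jensen and Cauchy--Schwarz, $b$ satisfies \eqref{eq:bern} for the set $P\cap\omega$ and the weights $q''$.

For $|j|\le n$ there is a function $c_j$ with $\E\Phi((f-c_j(W_j))/\delta_j)\lesssim v_j/\delta_j$: for each value of $W_j$, take the best of the possible values of $f$. Let $W_j'$ be a replica of $W_j$ given $(\omega,e_j)$. Since $(e_j,W_j')$ has the law of $(e_j,W_j)$,
$$
\E\Phi\big((f-c_j(W_j'))/\delta_j\big)\lesssim R_j+v_j/\delta_j.
$$
Attach to $W_j'$ the pattern $I_j=K_j'\cap P\cap\omega$, and redraw the pair $(W_j',I_j)$ from its conditional law given $\sigma^+$. By Lemma \ref{lem:replica}, with $W_i$ the constant message, the result is a message about $\sigma$ whose cost $\iota_{q''}$ is at most $y_j+R_j$. Use the approximations $0$ and $f$ for $j<-n$ and $j>n$. Lemma \ref{lem:chain}, Lemma \ref{lem:sampling} and Step 2 now give
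$$
|\E\inr{f,b}|\le C_1D+o(1),\qquad C_1=C_1(L).
$$

\smallskip\noindent{\it Step 4: the vector $\hat m$.}
Take signs $\eps$ that attain $D$, and let $\eps^*={\rm sgn}\inr{f,\eps\one_{\hat U}}\,\eps\one_{\hat U}$. Put $C_0=C_1+1$ and $\hat m_i=C_0\E[\eps_i^*|\sigma,\hat U_i]$. By Jensen's inequality, $\hat m_i$ is $C_0$-dominated given $(\omega,\hat U)$, and hence given $(U,\hat U)$. Also $\E\inr{f,\hat m}=C_0D$. Thus $\E\inr{f,d}\ge D-o(1)$, which is positive for large $n$.
\end{proof}

\begin{Corollary}\label{cor:dense}
Let $\tilde U$ be a $p/2$-sample that is independent of $\sigma$. There is a vector $\tilde m$, $C(L)$-dominated given $\tilde U$, such that $\E[G(\tilde m)|\sigma]=G(d)$ for every kernel $G$.
\end{Corollary}

\begin{proof}
We have $|d_x|\lesssim p_x$. By \eqref{eq:Zbern} and Theorem \ref{thm:rep}(c), $d$ satisfies \eqref{eq:bern} with the empty set in place of $P$. Lemmas \ref{lem:chain} and \ref{lem:sampling} give $\E\inr{f,d}\le C\,\E_{\tilde U}B(f\one_{\tilde U})$ for every $f=f(\sigma)$.

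The conditional means, given $\sigma$, of the vectors that are $C$-dominated given $\tilde U$ form a compact convex set. As in Step 4, its support function is at least $C\,\E_{\tilde U}B(f\one_{\tilde U})$. Hence it contains $d$. Average the restriction of the representing vector to $\Omega_1$ over $\tilde U_2$, and its restriction to $\Omega_2$ over $\tilde U_1$. The result is $2C$-dominated, and its two halves are independent given $\sigma$.
\end{proof}

\subsection{The bilinear process}
\begin{proof}[Proof of Theorem \ref{thm:comp}]
Choose $h\in H\cup-H$, as a function of $Z$, to maximize $h(Z)$. Since $\E h(Z)=4\E h(Z_J)$, it suffices to bound $\E h(Z_J)$.

Take the kernels $\Delta_j$ of Corollary \ref{cor:decomp}, drawn given $\tau$ independently of everything in Theorem \ref{thm:rep}. Apply Lemma \ref{lem:msg}(c) to the message $\Delta_j$, with an empty pattern, and to the set $P\cap J$. We obtain a message $W_j$ with a pattern $K_j\subset P\cap J$, such that $\iota_q(W_j)\le s_j$ and $\supp Z_J\setminus K_j$ is $Cp$-spread given $W_j$.

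For each fixed $J$, apply \eqref{eq:adm} to $c\Delta_j$ restricted to $J\setminus K_j$. By \eqref{eq:DVp} and Lemma \ref{lem:Lambda},
\begin{equation}\label{eq:link}
\E|\Delta_j(Z_J-Z\one_{K_j})|\lesssim\iota_q(W_j)+\Pr(\Delta_j\ne0)+\E\Lambda_{c\Delta_j}(\supp Z_J\setminus K_j)\lesssim s_j.
\end{equation}
This is the only use of the bilinear witnesses.

We need the analogue of \eqref{eq:link} on the sample. Regard $V=(U,\hat U)$ as a sample of two disjoint copies of $\Omega$, with $\omega$ in the first copy. Extend kernels by adding the two copies of their argument. The vector $(m,\hat m)$ is $C$-dominated given $V$, by convexity. Let $V^+$ be as in Theorem \ref{thm:bilinear}. Its first copy is a $q''$-sample of $\Omega_0$.

Mark each point of $\omega$ according to whether it lies in $P\cap J$. The marked set is $q'$-spread. Refine $W_j$ by Lemma \ref{lem:msg}(c) for this set, with the weights $q''$. We get a message $W_j^+$ with a marked pattern $K_j^+$, and
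$$
\iota_{q''}(W_j^+)\le\iota_q(W_j)+C\E|K_j|\lesssim s_j.
$$
Put $K_j^*=K_j\cup(K_j^+\setminus(P\cap J))$. Thanks to the marks, this is a function of $W_j^+$. Let $\Delta_j^*$ be the extension of $\Delta_j$ with the rows and columns of $K_j^*$, in the first copy, set to zero. Since $m$ vanishes on $\omega\setminus(P\cap J)$,
\begin{equation}\label{eq:same}
\Delta_j^*(m,\hat m)=\Delta_j(m+\hat m-Z\one_{K_j}).
\end{equation}

The set $V^+\setminus K_j^*$ is $Cp$-spread given $W_j$. Indeed, $K_j^+\setminus K_j^*\subset(P\cap J)\setminus K_j$ is $Cp$-spread given $W_j$, the set $\omega\setminus K_j^+$ is $Cp$-spread given $W_j^+$, and $V^+\setminus\omega$ is $Cp$-spread given $(\sigma,W_j^+)$. It remains to sum over the $3^{|I|}$ ways of dividing a set $I$ among these three sets.

Let $\eps$ be uniform, independent of $V^+$, and arbitrarily coupled with $(\sigma,V^+)$. Draw the $\Delta_j$ independently of $\eps$ given $\sigma$. Applying \eqref{eq:DVp} to $W_j^+$, and then Lemma \ref{lem:Lambda},
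$$
\E|\Delta_j^*(\eps\one_{V^+})|\lesssim\iota_{q''}(W_j^+)+\Pr(\Delta_j\ne0)+\E\Lambda_{c\Delta_j}(V^+\setminus K_j^*)\lesssim s_j.
$$
Together with \eqref{eq:intensity}, this shows that $A=h-\sum_j\delta_j\E[\Delta_j^*|\sigma]$ satisfies $\cB(A)\lesssim S(H)$.

On $V^+\setminus V$ nothing has been deleted. That set is contained in an independent sample with probabilities $\lesssim p$, which can be split at random into boundedly many parts with probabilities at most $p$. So Corollary \ref{cor:decomp} and Jensen's inequality give $\E\|A|_{V^+\setminus V}\|_{S_1}\lesssim S(H)$. By Theorem \ref{thm:bilinear},
\begin{equation}\label{eq:first}
|\E A(m,\hat m)|\lesssim S(H).
\end{equation}
The same argument applies to $\tilde A=h-\sum_j\delta_j\E[\Delta_j|\sigma]$ and the sample $\tilde U$. No deletions are needed there, since $\tilde U$ is independent of the $\Delta_j$. By Corollary \ref{cor:dense},
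\begin{equation}\label{eq:second}
|\E\tilde A(d)|=|\E\tilde A(\tilde m)|\lesssim S(H).
\end{equation}

Finally, the two halves of $m+\hat m$ are independent given $\sigma$, and $\E[d|\tau,\Delta_j]=0$. Hence, for every kernel $G$ and vector $z$ that are functions of $(\tau,\Delta_j)$,
$$
\E G(m+\hat m-z)=\E G(Z_J-z+d)=\E G(Z_J-z)+\E G(d).
$$
Using this with \eqref{eq:same}, we reach the identity
$$
\E h(Z_J)=\E A(m,\hat m)-\E\tilde A(d)+\sum_j\delta_j\E\Delta_j(Z_J-Z\one_{K_j}).
$$
By \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:link}, each of the three terms is $\lesssim S(H)$.

If the kernels have rank at most $k$, take all $\Delta_j=0$, so that no bilinear witness is needed. The trace norm in Theorem \ref{thm:bilinear} is then at most $\sqrt k\sup_{h\in H}\|h|_{V^+}\|_{HS}$. Its expectation is $\lesssim\sqrt k\,S(H)$, by Khintchine's inequality and \eqref{eq:intensity}.
\end{proof}

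\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound follows from \eqref{eq:easy}. There are only finitely many distinct sets $\cE$. By linear programming duality, $\cC_L(H)$ is the maximum of $\int\sup_H|h|\,d\nu$ over the nonnegative measures $\nu$ that satisfy $\nu(\cE)\le\pi(\cE)$ for every witness.

The witness $\cE(\emptyset,0,0)$ is the whole space, so $\nu$ has mass at most $1$. Place the missing mass at $z=0$. A witness that contains $0$ has price $1$, so the constraints still hold, and Theorem \ref{thm:comp} applies. The proof for linear witnesses is identical.
\end{proof}

\subsection{Independent observations}
\begin{proof}[Proof of Corollary \ref{cor:iid}]
In both cases, encode the observations by the vector $z$ that carries the $i$-th sign at the pair describing the $i$-th observation. Then $\supp z$ is $p$-spread and the signs are independent of it, so \eqref{eq:easy} holds for $z$. The expected supremum is therefore at most $2\cC_L(H)$. By Theorem \ref{thm:main}, it remains to show that it is $\gtrsim S(H)$.

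In (a), the sum of a Poisson$(p_x)$ number of signs is nonzero with probability $\gtrsim p_x$. As in \eqref{eq:intensity}, a constant multiple of it dominates $\eps_x\one_{\{x\in V\}}$ in the convex order. So $S(H)$ is at most a constant times \eqref{eq:U} with two independent Poisson$(N)$ sample sizes. Split each sample into blocks of at most $N$ observations. The expected number of blocks is at most $2$, and the claim follows.

In (b), let $a_i$ be the largest $a$ with $(i,a)\in V$, or $0$ if there is none. Then $|\sum_aa\,\eps_{(i,a)}\one_{\{(i,a)\in V\}}|\le2a_i$, and $a_i$ is stochastically dominated by $|\xi_i|$. The contraction principle completes the proof.
\end{proof}

We conclude with two examples concerning the second part of Theorem \ref{thm:main}. Let $L\ge2$ and let $t$ be uniform in $\{-1,1\}^n$.

First, let $\Omega_1$ and $\Omega_2$ be copies of $\{1,\dots,n\}$, let $p\equiv1$, and let $H$ consist of the identity matrix. Then $S(H)\le\sqrt n$. The vector $Z=(t,t)$ has $h(Z)=n$. By a union bound over its two halves, it belongs to any linear witness with probability at most $4\pi(\cE)$. Hence $\cC_L^{\rm lin}(H)\ge n/4$, and the factor $\sqrt k$ is optimal.

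Second, let $\Omega_1=\{-1,1\}^n$ with $p=2^{-n}$, and let $\Omega_2=\{1,\dots,n\}$ with $p=1$. For $a\in\Omega_1$ let $h_a(x,y)=\one_{\{x=a\}}a_y$. These kernels have rank one, and $S(H)\le\sqrt n$. Let $Z$ consist of the single point $t\in\Omega_1$, with an independent sign, and of the vector $t$ on $\Omega_2$. The supremum at $Z$ is $n$. Yet $\Pr(Z\in\cE)\le4\pi(\cE)$ for every linear witness that has either $I=\emptyset$ or $Q=0$. So, already for products of two empirical processes, linear tail estimates must be applied jointly with prescribed observations in order to give the correct bound.

\end{document}
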